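# NONDIFFERENTIABLE EQUATIONS ON $\mathbb R^d$ WITH A CONVERGENCE STRUCTURE: A PERTURBED NEWTON-LIKE METHOD WITH A NEARLY OPTIMAL NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed point equations on $\mathbb R^d$ whose increments are majorized componentwise by a nonnegative matrix. The matrix has contraction factor $1-1/H$ and at most $w$ nonzero entries per row, in known positions. No differentiability, convexity or monotonicity is assumed. Classical estimates require about $H$ iterations per correct digit. We give a derivative-free Newton-like method that needs $O(\kappa\ln 2\kappa)$ rounds of evaluations per digit, where $\kappa=\min\{\sqrt w,(d\ln 2H)^{1/3}\}$. Each step solves a box-constrained linear problem. Conversely, up to logarithmic factors, every method with polynomially many evaluations needs $\min\{H,\sqrt w,d^{1/3}\}$ rounds per digit, once this minimum exceeds a logarithmic threshold. For contractions in the maximum norm alone, the corresponding lower bound is $\min\{H,d\}$. A convergence structure therefore makes the equation provably easier to solve.

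*A.M.S. Subject Classification Codes.* 65H10, 65J15, 65Y20, 47H10.

*Key Words and Phrases.* Convergence structure, nondifferentiable operator, perturbed Newton-like method, Broyden update, complexity.

## I. INTRODUCTION

Our subject is the cost of computing a solution $x^*$ of

$$F(x)+Q(x)=0,\qquad x\in\mathbb R^d,\tag{1}$$

where $F$ is differentiable and $Q$ need not be. Put $T=I-F-Q$, and let $|x|$ be the vector of absolute values of the components of $x$. This generalized norm is the basic example of a convergence structure in the sense of Meyer [14]. We assume that

$$|T(x)-T(y)|\le M|x-y|,\qquad Ma\le(1-1/H)a,\tag{2}$$

for a matrix $M\ge0$, a vector $a$ with positive entries, and a number $H\ge2$.

Condition (2) is classical [16], [17]. Argyros [1] analyzed perturbed Newton-like methods for (1) in spaces with a convergence structure; scalar majorants are treated in [22]. When the majorant of $Q$ is linear, his hypotheses lead to (2), as Example 1 shows. They give an error bound of the form $M^na$, which guarantees accuracy $\varepsilon a$ after about $H\ln(1/\varepsilon)$ steps.

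The same count follows from Banach's theorem in a weighted maximum norm. This leaves a basic question open: does the generalized norm permit faster *methods* than the norm does, and if so, how much faster?

We count *rounds*. In one round a method evaluates $T$ at several points chosen in advance, so a Newton-like step with a finite-difference Jacobian takes one round. Suppose that the rows of $M$ have at most $w$ nonzero entries, in known positions; $w=d$ is always allowed. We prove the following.

1. A deterministic method reaches accuracy $\varepsilon a$ from accuracy $a$ in $O(\kappa\ln(2\kappa)\ln(1/\varepsilon))$ rounds and $O(d\ln(1/\varepsilon))$ evaluations, where
$$\kappa=\min\{\sqrt w,\ (d\ln 2H)^{1/3}\}.\tag{3}$$
It does not use the entries of $M$, and it tolerates small errors in the evaluations.
2. Up to logarithmic factors, and above a logarithmic threshold, $\min\{H,\sqrt w,d^{1/3}\}$ rounds per digit are necessary for methods with polynomially many evaluations. This holds even if they use randomization, derivatives and the entries of $M$.
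3. If $T$ is only known to contract the maximum norm, then $\min\{H,d\}$ rounds per digit are necessary, in the same sense.

Thus the better of our method and successive substitution is nearly optimal. For $H=d$, for example, the convergence structure lowers the cost from roughly $d$ rounds per digit to roughly $d^{1/3}$.

We know of no earlier bound under (2) alone that is sublinear in both $H$ and $d$. Cutting-plane methods for Euclidean contractions [10] apply after a diagonal scaling, and take a number of steps roughly proportional to $d$. For maximum-norm contractions, polynomially many evaluations suffice [5], and so does quasipolynomial time [19]. Explicit rates for Broyden's method, such as those of [13], are local and assume smoothness. Vladu [21] obtains the exponent $1/3$ for a different task, namely interior point iterations on explicit quadratic problems with symmetric M-matrices.

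Our method borrows several devices:

- the secant update of Broyden [2] and Schubert [18];
- Hadamard weighing designs [9];
- Tseng's correction step [20];
- adaptive diagonal weights [6], [7];
- damping in place of a line search [4].

Learning a Jacobian inside an extragradient method was proposed for smooth convex problems in [11]. Our lower bounds use a chain of hidden random vectors, as in [15] and [3]. The main new ingredient is Lemma 1, which lets these devices work without smoothness.

## II. PRELIMINARIES

Inequalities between vectors are componentwise. We write $t_+=\max\{t,0\}$, and $A_i$ for the $i$-th row of a matrix $A$.

**Definition 1.** Let $a>0$, $H\ge2$, $1\le w\le d$, and sets $J_1,\dots,J_d\subseteq\{1,\dots,d\}$ of size at most $w$ be given. An operator $T:\mathbb R^d\to\mathbb R^d$ is *admissible* if there are a point $x^*$ and a matrix $M\ge0$ such that

(C$_1$) $|T(x)-x^*|\le M|x-x^*|$ for all $x$;

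(C$_2$) $Ma\le(1-1/H)a$;

(C$_3$) $|x^*|\le a$;

(C$_4$) $M_{ij}=0$ for $j\notin J_i$.

Then $x^*$ is the unique fixed point of $T$. By Banach's theorem, (C$_1$)–(C$_3$) follow from (2) and $|T(0)|\le a/H$.

**Definition 2.** A *method* works in rounds. In each round it selects finitely many points, using earlier answers and possibly random choices, and receives the values of $T$ there. Computation between rounds is not counted.

**Definition 3.** A *normalized problem* is an admissible operator with $a=(100,\dots,100)$, whose values are returned with an error of at most $1/H$ in each component. We denote returned values by $\widetilde T$. To *probe* a point $y\in[-2,2]^d$ is to compute

$$E(y)=\frac{\widetilde T(20y)+\widetilde T(-20y)}2,\qquad \Delta(y)=\frac{\widetilde T(20y)-\widetilde T(-20y)}{40}.$$

For a normalized problem, choose signs $s_j\in\{-1,1\}$ with $s_jx_j^*=|x_j^*|$, and set

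$$S=\operatorname{diag}(s_j),\qquad B=SMS,\qquad p_j=\max\{|x_j^*|,80\},\qquad \ell_i=|x_i^*|-(Mp)_i-\frac2H .$$

These quantities occur only in the analysis. Since $|x_j-x_j^*|$ is the larger of $|x_j^*|-s_jx_j$ and $s_jx_j-|x_j^*|$, we have

$$|x_j-x_j^*|\le p_j-s_jx_j\qquad\text{whenever }|x_j|\le40.\tag{4}$$

**Lemma 1.** For every probe $y$ and every $i$, the number $\sigma_i(y)=s_iE_i(y)-\ell_i$ satisfies

$$\sigma_i(y)\ge\frac1H,\qquad |\Delta_i(y)-B_iy|\le\frac{\sigma_i(y)}{20}.$$

**Proof.** For $x\in[-40,40]^d$, condition (C$_1$) and (4) give

$$s_iT_i(x)\ge|x_i^*|-M_i(p-Sx)=|x_i^*|-(Mp)_i+s_iB_ix.$$

Hence $g(x)=s_i(\widetilde T_i(x)-B_ix)-\ell_i\ge1/H$. Both claims follow from

$$\sigma_i(y)=\frac{g(20y)+g(-20y)}2,\qquad s_i(\Delta_i(y)-B_iy)=\frac{g(20y)-g(-20y)}{40}.\qquad\blacksquare$$

The divided difference $\Delta$ may be far from linear. Lemma 1 says that any such defect comes with a shift of $E_i$ in the favorable direction $s_i$, at least twenty times as large.

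**Lemma 2.** There are $d'<2d$ vectors $y_k\in\{-1,1\}^d$ with $\frac1{d'}\sum_ky_ky_k^{\mathsf T}=I$. For all real numbers $\epsilon_k$,

$$\Big\|\frac1{d'}\sum_k\epsilon_ky_k\Big\|_2\le\max_k|\epsilon_k|.$$

**Proof.** Let $d'$ be the least power of two with $d'\ge d$. Take the rows of a Hadamard matrix of order $d'$, restricted to $d$ columns. For a unit vector $x$ we have $\frac1{d'}\sum_k\langle y_k,x\rangle^2=1$, so the estimate follows from the Cauchy–Schwarz inequality. $\blacksquare$

## III. CONVERGENCE ANALYSIS

We first describe one *cycle* for a normalized problem. Let $\kappa\ge1$ be given by (3), put $\beta=2\kappa$, and let $N$ be the least integer with

$$N\ge10^6,\qquad N\ge100\,\kappa\ln N.\tag{5}$$

Thus $N=O(\kappa\ln2\kappa)$. We use the following notation.

- $\Pi$ is the componentwise projection onto $[-1,1]^d$.
- $P_i$ is the Euclidean projection onto the set of row vectors supported in $J_i$ with $\ell_1$-norm at most one. This convex set contains $B_i$.
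- $h^{(i)}$ is the row vector that agrees with $h$ on $J_i$ and vanishes elsewhere.
- $c_i$ and $\tau_i$ are the midpoint and the length of the smallest interval containing all values $E_i(y)$ obtained so far in the cycle. They are updated after every probe.

**Start.** Probe $y_1,\dots,y_{d'}$ in one round. Set

$$A_i=P_i\Big(\frac1{d'}\sum_k\Delta_i(y_k)y_k^{\mathsf T}\Big),\qquad u=0,\qquad D_i=\frac1H,\qquad G_i=0.$$

**Step** (performed $N$ times). Write $D=\operatorname{diag}(D_i)$.

(S1) Probe $u$, and put $b=c+\Delta(u)$.

(S2) Solve

$$v=\Pi\big[(I+D)^{-1}\big(Du+b+A(v-u)\big)\big],\tag{6}$$

and put $h=v-u$.

(S3) Probe $h$. Put $\tilde e=\Delta(h)-Ah$ and $e_i=\operatorname{sign}(\tilde e_i)\,(|\tilde e_i|-\tau_i/20)_+$.

(S4) Put $v'=\Pi(v+D^{-1}e)$ and

$$\gamma=\beta^2\big/\max\{\beta^2,\|h^{(1)}\|_2^2,\dots,\|h^{(d)}\|_2^2\}.$$

Replace $u,A,G,D$ by

$$u^+=(1-\gamma)u+\gamma v',\qquad A_i^+=P_i\big(A_i+\gamma\beta^{-2}e_ih^{(i)}\big),$$

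$$G_i^+=\sqrt{G_i^2+\gamma e_i^2},\qquad D_i^+=D_i\Big(1+\frac{\gamma h_i^2}8\Big)+G_i^+-G_i.$$

**Output.** Return $\bar v=\sum\gamma v\big/\sum\gamma$. Here and below, sums without an index run over the $N$ steps.

The right side of (6) is a contraction of $v$ in the maximum norm, because $\|A_i\|_1\le1$ and $D_i>0$. So $v$ exists and is unique. The points $u,v,v'$ stay in $[-1,1]^d$, and every probe is therefore allowed. Equation (6) is a regularized Newton-like step confined to a box.

For a general admissible operator, put $x_0=0$, $r_n=0.995^n$ and $\Lambda_n=\frac{r_n}{100}\operatorname{diag}(a)$. Apply one cycle to

$$y\mapsto\Lambda_n^{-1}\big(T(x_n+\Lambda_ny)-x_n\big),\tag{7}$$

call its output $\bar v_n$, and set

$$x_{n+1}=x_n+\Lambda_n\bar v_n\qquad(n\ge0).\tag{8}$$

**Theorem 1.** Assume (C$_1$)–(C$_4$) and

(C$_5$) in cycle $n$, each value of $T$ is returned with an error $z$ satisfying $|z|\le r_na/(100H)$.

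Then:

(i) the iteration (8) is well defined, and $|x_n-x^*|\le0.995^n\,a$ for all $n\ge0$;

(ii) each cycle uses $2N+1$ rounds and at most $4d+4N$ evaluations;

(iii) for $0<\varepsilon\le1/2$, the estimate $|x_n-x^*|\le\varepsilon a$ holds after

$$O\big(\kappa\ln(2\kappa)\ln(1/\varepsilon)\big)\ \text{rounds and}\ O\big(d\ln(1/\varepsilon)\big)\ \text{evaluations},$$

with absolute implied constants.

**Proof.** Part (ii) is a direct count. Part (iii) follows from (i), (ii) and $\kappa\le\sqrt d$.

If $|x_n-x^*|\le r_na$, then (7) is a normalized problem with majorant $\Lambda_n^{-1}M\Lambda_n$. By induction, it is enough to prove that one cycle on a normalized problem gives

$$\|\bar v-x^*\|_\infty\le99.5.\tag{9}$$

Define the convex functions

$$\xi_j(x)=(p_j-99-s_jx_j)_+ .$$

Since $p_j\le100$, on $[-1,1]^d$ they satisfy

$$0\le\xi_j(x)\le1-s_jx_j\le2.\tag{10}$$

In Parts 1–4 we fix $i$ and omit this subscript from $s_i,\ell_i,e_i,\tilde e_i,D_i,G_i$. We write $\xi_x$ for $\xi_i(x)$.

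*Part 1. The secant updates.* Let $\omega$ be the largest value of $\sigma_i(y)$ among the starting probes. In a given step, let $\sigma$ and $\sigma'$ be the largest values over all probes made up to and including (S1) and (S3), respectively. Then $1/H\le\omega\le\sigma\le\sigma'$.

The numbers $\sigma_i(y)$ and $E_i(y)$ differ only by a sign and an additive constant. The smallest value of $\sigma_i(y)$ seen so far always lies in $[0,\omega]$. Therefore

$$sc_i-\ell\ge\sigma/2\ \text{ in (S1)},\qquad \sigma'-\omega\le\tau_i\le\sigma'\ \text{ in (S3)}.\tag{11}$$

Put $f=(B_i-A_i)h$. Lemma 1 gives $|\tilde e-f|\le\sigma'/20$. If $e\ne0$, then $\operatorname{sign}(e)\tilde e=|e|+\tau_i/20$, and so $\operatorname{sign}(e)f\ge|e|-\omega/20$ by (11). In all cases we obtain

$$|e-f|\le\frac{\sigma'}{10},\qquad |e-f|\le\max\Big\{|f|,\frac\omega{20}\Big\},\qquad ef\ge e^2-\frac{|e|\omega}{20}.\tag{12}$$

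Let $W=\beta^2\|A_i-B_i\|_2^2$. By Lemmas 1 and 2, initially $W\le\beta^2\omega^2/400$. The projection $P_i$ does not increase the distance to $B_i$, and $\gamma\|h^{(i)}\|_2^2\le\beta^2$. Hence

$$W^+\le W-2\gamma ef+\gamma e^2\le W-\gamma e^2+\frac{\gamma|e|\omega}{10}\le W-\frac{\gamma e^2}2+\frac{2\omega^2}{400}.$$

Summing, we find that throughout the cycle

$$W+\frac{G^2}2\le\mu^2\omega^2,\qquad\text{where }\ \mu=\frac{\sqrt{\beta^2+2N}}{20}\le\frac\kappa{10}+\frac{\sqrt N}{14}.\tag{13}$$

In particular $|f|\le\mu\omega\|h^{(i)}\|_2/\beta$. We have $\gamma\|h^{(i)}\|_2\le\beta$, and also $\|h^{(i)}\|_2\le2\sqrt w\le2\kappa^{3/2}$ by (3). Thus

$$\gamma|f|\le\mu\omega,\qquad |f|\le\sqrt\kappa\,\mu\omega.\tag{14}$$

Call a step *exceptional* if $|e-f|>\sigma/5$. By (12), in such a step $\sigma'>2\sigma$ and $|e-f|\le|f|$. By (14) and (5), it also satisfies

$$\sigma<5\sqrt\kappa\,\mu\omega\le N^{3/2}\omega.$$

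At the $k$-th exceptional step $\sigma\ge2^{k-1}\omega$. So there are at most $1+\frac32\log_2N\le3\ln N$ exceptional steps. Let $\chi$ equal $1$ in these steps and $0$ in the others. Then

$$|e-f|\le\frac\sigma5+\chi|f|,\qquad \sum\gamma\chi|f|\le3\mu\omega\ln N.\tag{15}$$

*Part 2. A lower estimate for the corrected residual.* Put

$$\rho=b_i+A_ih-v_i,\qquad \Phi=s(\rho+e).$$

We have $\rho+e=c_i+\Delta_i(u)+B_ih+(e-f)-v_i$. Use (11), Lemma 1 and (15), and note that $\frac12-\frac1{20}-\frac15=\frac14$. This gives

$$\Phi\ge\ell+sB_iv-sv_i+\frac\omega4-\chi|f|.$$

Suppose that $\xi_v>0$. Then $p_i>98$, so $p_i=|x_i^*|$ and $p_i-sv_i=99+\xi_v$. For every $j$ we have $p_j-s_jv_j\le99+\xi_j(v)$. The row sums of $M$ are at most $1-1/H$, and so

$$\ell+sB_iv-sv_i=(p_i-sv_i)-M_i(p-Sv)-\frac2H\ge\xi_v-\sum_jM_{ij}\xi_j(v).$$

Multiply by $2\xi_v\le4$ and use $2\xi_v\xi_j\le\xi_v^2+\xi_j^2$. We get

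$$2\xi_v\Phi\ge\xi_v^2-\sum_jM_{ij}\xi_j(v)^2+\frac\omega2\xi_v-4\chi|f|.\tag{16}$$

This inequality also holds when $\xi_v=0$.

*Part 3. An upper estimate for the corrected residual.* Equation (6) implies

$$(\rho-Dh_i)(t-v_i)\le0\qquad\text{for all }t\in[-1,1].\tag{17}$$

If $\xi_v>0$, then $sv_i<1$ by (10), and the choice $t=s$ gives $s\rho\le Dsh_i$. In this case also $sh_i\le\xi_u-\xi_v$. Hence, whether or not $\xi_v$ vanishes,

$$2\xi_v\,s\rho\le2D\xi_v(\xi_u-\xi_v)=D\big[\xi_u^2-\xi_v^2-(\xi_u-\xi_v)^2\big].\tag{18}$$

Next we claim that

$$2\xi_v\,se\le D(\xi_v^2-\xi_{v'}^2)+\delta,\qquad \delta=\min\{e^2/D,\ 8|e|\}.\tag{19}$$

The projection $\Pi$ does not increase $\xi_i$, so $\xi_{v'}\le|\xi_v-se/D|$. Squaring gives (19) with $e^2/D$ in place of $\delta$. The version with $8|e|$ follows from $|\xi_{v'}-\xi_v|\le|e|/D$ and (10).

By convexity, $\gamma(\xi_u^2-\xi_{v'}^2)\le\xi_u^2-\xi_{u^+}^2$. Adding (18) and (19), we obtain

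$$2\gamma\xi_v\Phi\le D(\xi_u^2-\xi_{u^+}^2)-\gamma D(\xi_u-\xi_v)^2+\gamma\delta.\tag{20}$$

We now account for the growth of $D$. First,

$$|h_i|\max\{\xi_u,\xi_v\}\le2|\xi_u-\xi_v|.$$

Indeed, if both values are positive, then $|h_i|=|\xi_u-\xi_v|$. Otherwise their maximum equals $|\xi_u-\xi_v|$, and $|h_i|\le2$.

Moreover $\xi_{u^+}\le\max\{\xi_u,\xi_v\}+|v_i'-v_i|$. Since $|v_i'-v_i|\le\min\{|e|/D,2\}$, we have $D|v_i'-v_i|^2\le\delta$. Together these give

$$\frac18Dh_i^2\xi_{u^+}^2\le\frac D8\big(2|\xi_u-\xi_v|+2|v_i'-v_i|\big)^2\le D(\xi_u-\xi_v)^2+\delta.$$

With the definition of $D^+$, inequality (20) becomes

$$2\gamma\xi_v\Phi\le D\xi_u^2-D^+\xi_{u^+}^2+2\gamma\delta+4(G^+-G).\tag{21}$$

Put $\zeta=\sqrt\gamma\,|e|$. By induction $D\ge G$, so $\gamma\delta G\le\zeta^2$. Also $\gamma\delta\le8\zeta$ and $G^+\le G+\zeta$. Therefore

$$\gamma\delta\,(G+G^+)\le10\zeta^2=10(G^+-G)(G^++G),$$

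which yields $\gamma\delta\le10(G^+-G)$. (If $G^+=0$, both sides vanish.)

Now sum (21). Initially $D=1/H\le\omega$, and at the end $G\le\sqrt2\,\mu\omega$ by (13). Thus

$$\sum2\gamma\xi_v\Phi\le4\omega+34\mu\omega.\tag{22}$$

*Part 4. Few steps are damped.* By (C$_1$), every returned value has components of modulus at most $100+140+1$. Hence $|c_i|\le241$ and $|\Delta_i|\le13$. It follows that $|\rho|\le257$ and $|e|\le15$.

Taking $t=u_i$ in (17) gives $Dh_i^2\le\rho h_i\le514$. So $D^+\le D+80$, and over the whole cycle $D$ grows by a factor of at most $81NH$. On the other hand, since $\gamma h_i^2\le4$,

$$\ln(D^+/D)\ge\ln(1+\gamma h_i^2/8)\ge\gamma h_i^2/12.$$

Summing over the steps and then over $i$, we get

$$\sum\gamma\|h\|_2^2\le12\,d\ln(81NH).\tag{23}$$

If $\kappa=\sqrt w$, then $\|h^{(i)}\|_2\le\beta$ for all $i$, and $\gamma=1$ in every step. Otherwise $d=\kappa^3/\ln2H$. Each step with $\gamma<1$ contributes at least $\beta^2=4\kappa^2$ to (23). The number of such steps is therefore at most

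$$3\kappa\,\frac{\ln(81NH)}{\ln2H}\le3\kappa\big(1+\ln(81N)\big)\le\frac N2.$$

In both cases

$$\sum\gamma\ge N/2.\tag{24}$$

*Part 5. A maximum principle.* Put $X_j=\sum\gamma\,\xi_j(v)^2$. From (15), (16) and (22),

$$X_i-\sum_jM_{ij}X_j+\frac\omega2\sum\gamma\,\xi_i(v)\le\omega\,(4+34\mu+12\mu\ln N).$$

This holds for every $i$, with $\omega>0$ depending on $i$. Choose $i$ so that $X_i$ is largest. Then $X_i\ge\sum_jM_{ij}X_j$, so we may drop the first two terms and cancel $\omega$. By (10), (13) and (5),

$$\max_jX_j\le2\sum\gamma\,\xi_i(v)\le16+(136+48\ln N)\mu\le16+58\Big(\frac\kappa{10}+\frac{\sqrt N}{14}\Big)\ln N\le\frac N8.$$

Convexity and (24) now give $\xi_j(\bar v)^2\le X_j/\sum\gamma\le1/4$ for every $j$. By (4),

$$|\bar v_j-x_j^*|\le p_j-s_j\bar v_j\le99+\xi_j(\bar v)\le99.5.$$

This is (9), and the theorem follows. $\blacksquare$

**Remark 1.**

(a) The cube root comes from a balance. Apart from logarithms, the secant errors cost $(\beta+\sqrt N)\omega$ in total, while Lemma 1 supplies a gain of order $N\omega$. About $d/\beta^2$ steps are damped. We therefore need $N\gtrsim\beta$ and $N\gtrsim d/\beta^2$.

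(b) Since $\kappa\le\sqrt w$, the bound $O(\sqrt w\ln(2w)\ln(1/\varepsilon))$ on the number of rounds holds uniformly in $H$ and $d$.

(c) Only the center condition (C$_1$) was used. The operator may be discontinuous away from $x^*$.

(d) Problem (6) needs no evaluation of $T$. It is an affine variational inequality on a box with matrix $I+D-A$. Multiply its rows by the entries of the positive vector $(I+D-|A|)^{-\mathsf T}(1,\dots,1)^{\mathsf T}$. The matrix then has a positive diagonal and is strictly diagonally dominant by rows and by columns, hence positive definite. So (6) is a monotone linear complementarity problem, and for rational data such problems are solvable in polynomial time [12].

(e) The constants are large and have not been optimized. We claim no practical efficiency for these parameter values.

## IV. THE WORST CASE

In this section $a=(1,\dots,1)$ and evaluations are exact. An evaluation at $x$ may also return any information determined by $T$ on arbitrarily small neighborhoods of $x$. This includes derivatives and generalized Jacobians.

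**Theorem 2.** Let $k\ge2$ and $H\ge3k$. Let $K\ge2$ and $0\le n\le K$ be integers, and put $\nu=\lceil k\ln7k\rceil$.

(i) Let $m=\lceil36k^2\ln2K\rceil$ and $d\ge\nu m$. There is a matrix $M\ge0$, with at most $m$ nonzero entries per row and row sums at most $1-1/H$, with the following property. For every randomized method with $n$ rounds and at most $K$ evaluations in total, there is an operator satisfying (2) and $\|x^*\|_\infty\le1$ on which the output $\hat x$ satisfies

$$\Pr\Big\{\|\hat x-x^*\|_\infty\ge\frac12\Big(1-\frac1k\Big)^n\Big\}\ge\frac12.\tag{25}$$

(ii) Let $m=\lceil2\log_22K\rceil$ and $d\ge\nu m$. For every such method, (25) holds for some operator with $\|x^*\|_\infty\le1$ and Lipschitz constant at most $1-1/H$ in the maximum norm.

**Proof.** We treat both parts together. On $\mathbb R^m$ use the norm $\|y\|=\frac1m\sum_j|y_j|$ for (i), and the maximum norm for (ii). Sign vectors have norm one in either case. We may assume $d=\nu m$, by setting any remaining components of $T$ equal to zero.

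*The operators.* Divide the coordinates into $\nu$ blocks of size $m$, numbered modulo $\nu$. Let $x_{[l]}$ be block $l$ of $x$, and let $\iota_l$ embed $\mathbb R^m$ as block $l$. Put

$$\alpha=1-\frac1H,\qquad\theta=\frac1{3k},\qquad r_l=\frac12\Big(1-\frac1k\Big)^l.$$

Take independent uniform sign vectors $s^0,\dots,s^n\in\{-1,1\}^m$, and define

$$p^l=\sum_{j\le l,\ j\equiv l}r_js^j,\qquad \varphi_l(x)=\min\Big\{r_{l+1},\ \alpha\big((1-\theta)r_l-\|x_{[l]}-p^l\|\big)_+\Big\},$$

where congruences are modulo $\nu$. Finally let

$$T_j(x)=r_0\,\iota_0s^0+\sum_{l<j}\varphi_l(x)\,\iota_{l+1}s^{l+1},\qquad T=T_n.$$

Note that $T_j$ depends only on $s^0,\dots,s^j$.

Since $(1-1/k)^\nu\le1/(7k)$, we have

$$\sum_{j>l,\ j\equiv l}r_j\le\frac{r_l}{7k-1}\le\frac{\theta r_l}2.\tag{26}$$

Also $\alpha(1-2\theta)\ge1-1/k$, and so

$$\|x_{[l]}-p^l\|\le\theta r_l\quad\Longrightarrow\quad\varphi_l(x)=r_{l+1}.\tag{27}$$

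By (26) and (27), the point $x^*=\sum_{l=0}^nr_l\,\iota_ls^l$ is fixed by $T$, and $\|x^*\|_\infty\le1$.

*The Lipschitz condition.* Suppose that $j>l$, $j\equiv l$ and $\varphi_j(x)>0$. Then by (26),

$$\|x_{[l]}-p^l\|\le r_j+\|p^j-p^l\|\le\theta r_l,$$

so $\varphi_l(x)=r_{l+1}$. Thus, at each point and in each residue class, at most one function $\varphi_l$ lies strictly between its bounds $0$ and $r_{l+1}$.

Along a line segment, each $\varphi_l$ is Lipschitz, and its derivative vanishes almost everywhere on the set where it takes one of these bounds. Each component of $T$ in block $l+1$ is a constant plus a signed sum of the $\varphi_j$ with $j\equiv l$. Integrating along the segment from $x$ to $y$, we obtain

$$|(T(x)-T(y))_i|\le\alpha\|x_{[l]}-y_{[l]}\|\qquad\text{for }i\text{ in block }l+1.$$

In case (i) this is (2), with $M_{ij}=\alpha/m$ for $i$ in block $l+1$ and $j$ in block $l$, and zero otherwise. This matrix does not depend on the signs. In case (ii) it is the required norm estimate.

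*What a method can learn.* For fixed $y\in\mathbb R^m$, $r>0$ and a uniform sign vector $s$,

$$\Pr\{\|y-rs\|\le(1-\theta)r\}\le(2K)^{-2}.\tag{28}$$

In case (i), the variables $|y_j-rs_j|$ are independent, have mean at least $r$, and range over intervals of length at most $2r$. Hoeffding's inequality [8] bounds the probability by $\exp(-m\theta^2/2)\le(2K)^{-2}$. In case (ii), the event forces each $s_j$ to be the sign of $y_j$, so its probability is at most $2^{-m}\le(2K)^{-2}$.

We may assume that the method is defined, within its budget, for every sequence of answers. Consider a simulated run in which round $t$ is answered by $T_{t-1}$. The points of round $t$ then depend only on $s^0,\dots,s^{t-2}$ and on the method's random choices.

Let $x$ be such a point, and let $t-1\le l<n$. The vector $s^l$ is independent of $x$ and of $p^l-r_ls^l$. By (28), except with probability $(2K)^{-2}$, the function $\varphi_l$ vanishes near $x$. There are at most $Kn\le K^2$ pairs $(x,l)$. Hence, with probability at least $3/4$, we have $T=T_{t-1}$ near every point of round $t$, for all $t$. On this event the simulated run coincides with the true run.

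The output of the simulated run is independent of $s^n$. It can lie at distance less than $r_n$ from $x^*$ for at most one value of $s^n$, an event of probability at most $2^{-m}\le1/4$. So (25) holds on average over the signs, and therefore for some choice of them. $\blacksquare$

**Corollary.** There are absolute constants $c_0,C_0>0$ such that the following hold for $H\ge2$, $1\le w\le d$, $K\ge2$ and $0<\varepsilon\le1/4$.

(i) For all admissible operators, accuracy $\varepsilon$ is attained deterministically with at most $C_0d\ln(1/\varepsilon)$ evaluations and at most

$$C_0\min\{H,\kappa\ln2\kappa\}\ln(1/\varepsilon)\ \text{ rounds}.$$

(ii) Suppose that

$$k=c_0\min\Big\{H,\ \Big(\frac w{\ln2K}\Big)^{1/2},\ \Big(\frac d{\ln2d\,\ln2K}\Big)^{1/3}\Big\}\ge2.$$

For suitable sets $J_i$, every method that uses at most $K$ evaluations and attains accuracy $\varepsilon$ with probability greater than $1/2$ on all admissible operators needs at least $\frac k4\ln(1/\varepsilon)$ rounds.

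(iii) For maximum-norm contractions with factor $1-1/H$ and $\|x^*\|_\infty\le1$, the conclusion of (ii) holds with

$$k=c_0\min\Big\{H,\ \frac d{\ln2d\,\ln2K}\Big\},$$

again provided that $k\ge2$.

**Proof.** For (i), use successive substitution if $H\le\kappa\ln2\kappa$, and Theorem 1 otherwise. For (ii) and (iii), a small enough $c_0$ ensures the hypotheses of Theorem 2, with $m\le w$ in (ii). Discarding empty rounds, we may assume $n\le K$. Success requires $\frac12(1-1/k)^n\le\varepsilon$. Since $1-1/k\ge\exp(-2/k)$, this gives

$$n\ge\frac k2\ln\frac1{2\varepsilon}\ge\frac k4\ln\frac1\varepsilon.\qquad\blacksquare$$

**Remark 2.**

(a) Let $K$ be a fixed power of $d\ln(1/\varepsilon)$, large enough to allow the method in (i). Whenever (ii) applies, the bounds in (i) and (ii) differ only by factors polylogarithmic in $d$, $H$ and $\ln(1/\varepsilon)$.

(b) Take $k=H/3\ge2$ and $d$ large in Theorem 2. We see that the count $H\ln(1/\varepsilon)$ in [1] cannot be improved by more than a constant factor uniformly in the dimension, for methods with polynomially many evaluations.

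## V. APPLICATIONS

**Example 1.** Consider the hypotheses of [1, Theorem 1] with $X=V=\mathbb R^d$ and $a>0$, and with a linear majorant $M_0$ for $Q$. Write $K_0$ for the operator called $K$ there.

Conditions (C$_7$)–(C$_9$) and (C$_{12}$) of [1] give $|I-F'(x)|\le L'(a)+K_0$ on the box $|x|\le a$. Hence $T=I-F-Q$ has the majorant

$$M=L'(a)+K_0+M_0$$

on that box. Condition (C$_{14}$) of [1] implies that $M$ has spectral radius less than one.

Extend $T$ by composing it with the projection onto the box, and put

$$\hat a=(I-M)^{-1}a\ge a,\qquad H=\max\{2,\ \max_i\hat a_i/a_i\}.$$

Then $M\hat a=\hat a-a\le(1-1/H)\hat a$. Our Theorem 1 applies to the solution in the box, with $\hat a$ in place of $a$.

**Example 2.** The integral equation treated in [1] is

$$x(t)=\int_0^1k(t,s,x(s))\,ds,\qquad |k(t,s,x)-k(t,s,y)|\le\alpha(t,s)|x-y|.$$

A quadrature rule with nodes $t_j$ and weights $q_j\ge0$ gives

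$$T_i(x)=\sum_{j=1}^dq_j\,k(t_i,t_j,x_j),\qquad M_{ij}=q_j\,\alpha(t_i,t_j).$$

Assume that the row sums of $M$ are at most $1-1/H$ and that $T(0)\ne0$. Take all entries of $a$ equal to $H\|T(0)\|_\infty$. The discrete equation is then solved to accuracy $\varepsilon a$ in

$$O\big((d\ln2H)^{1/3}\ln(2d)\ln(1/\varepsilon)\big)$$

rounds, using only values of $T$. The estimate of [1] gives $O(H\ln(1/\varepsilon))$ steps.

**Example 3.** On the unit square, with zero boundary values, consider the system

$$-\nabla^2u_l=f_l(t,u_1,\dots,u_m)\qquad(1\le l\le m).$$

Assume that $|f(t,x)-f(t,y)|\le L|x-y|$ for a matrix $L\ge0$. The coupling may be nondifferentiable and of mixed sign.

Use the five-point scheme with mesh size $\eta$. Let $R$ be the matrix that averages over the four neighbors. Let $\lambda_\eta$ be the least eigenvalue of the discrete operator $-\nabla^2$, with positive eigenvector $\phi$. Suppose that $L\psi\le\lambda\psi$ for some $\psi>0$ and $\lambda<\lambda_\eta$.

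The scheme reads $u_l=Ru_l+\frac{\eta^2}4f_l(t,u)$. It satisfies (2) with

$$M=I\otimes R+\frac{\eta^2}4L\otimes I,\qquad H=\max\Big\{2,\frac4{\eta^2(\lambda_\eta-\lambda)}\Big\},$$

and with $a$ a multiple of $\psi\otimes\phi$ so large that $|T(0)|\le a/H$. Each row of $M$ has at most $m+4$ nonzero entries. Accuracy $\varepsilon a$ is therefore reached in

$$O\big(\sqrt m\,\ln(2m)\ln(1/\varepsilon)\big)$$

rounds, independently of the mesh size and of the gap $\lambda_\eta-\lambda$.

## CONCLUSION

For nondifferentiable equations on $\mathbb R^d$ with a matrix majorant, we have determined the number of rounds per digit. For methods with polynomially many evaluations, it is $\min\{H,\sqrt w,d^{1/3}\}$, up to logarithmic factors and above a logarithmic threshold. Under a norm condition alone it is at least $\min\{H,d\}$ in the same sense. The advantage of the generalized norm thus extends from error estimates to the complexity of the problem itself.

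Two questions remain. We have not shown that $O(d)$ evaluations per digit are necessary when they are counted one at a time. Our upper bound also uses the signs of scalar components, and does not cover generalized norms whose components measure blocks of higher dimension.
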